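\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mH}{\mathcal{H}}

\begin{document}
\title{Near-Optimal Download Time and Exponential Longevity in a Peer-to-Peer Communication System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns download time in the Zhu--Hajek model of an unstructured peer-to-peer network. Peers arrive with no pieces, contact one another uniformly at random, and transfer random useful pieces. The number of pieces $K$ is large, each peer attempts uploads at unit rate, and the arrival rate is any $\lambda\ge1$. Suppose there is a fixed seed, however slow, and that peers dwell after completion for a mean time exceeding one upload time by a fixed margin, however small. It is shown that the stationary mean download time is then $K+O(\log K+\lambda^{-1}\log^3K)$, uniformly in $\lambda$, which is asymptotically optimal. With less help from seeds, or none, the network can be transient. It is shown that, nevertheless, a network of order $\lambda K$ peers started with every piece well represented remains so for a mean time $e^{\Theta(\lambda K)}$, and obeys the same bound on download time in the meanwhile.
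\end{abstract}

\section{Introduction}

A network such as BitTorrent \cite{Cohen} splits a file into $K$ pieces and lets the peers that want the file supply it to each other. If each peer can upload $\mu$ pieces per unit time and the seeds contribute little, the mean download time cannot be much less than $K/\mu$. The appeal of such networks is that they seem to come close to this bound under any demand, with no coordination.

The stochastic theory of the basic protocol has dealt with a weaker property, stability. Hajek and Zhu \cite{HZ} found that when peers leave on completion and arrive faster than the fixed seed uploads, one piece eventually becomes rare and the population diverges. They named this the \emph{missing piece syndrome}. Zhu and Hajek \cite{ZH} then proved that stability is restored at every arrival rate if peers dwell long enough to upload, on average, one more piece.

Two questions remain. First, is a stabilized network fast? Positive recurrence allows the download time to grow with the arrival rate, and the analysis in \cite{ZH} is for fixed parameter values. Second, why do transient networks work in practice? It was suggested in \cite{ZH} that they have a quasi-equilibrium, and its longevity was proposed as a subject for future study.

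This paper answers both questions for the unmodified protocol of \cite{ZH}, with random useful piece selection, when peers arrive empty at a rate $\lambda\ge\mu$ and $K$ is large. Theorem \ref{thm:delay} shows that, with a fixed seed of any positive rate, any fixed margin above one extra upload makes the stationary mean download time $(1+o(1))K/\mu$, uniformly in $\lambda$. Theorem \ref{thm:life} shows that, with or without seeds, a network that starts with all pieces well represented delivers this download time for a period exponential in its population. Thus the dwelling peers are needed to repair a network that has lost its diversity, and are not needed to run one that has it.

Both proofs use a concave function of the numbers of holders of a single piece at the various stages of download. This function drifts upward whenever it is small, provided only that there are enough newcomers and not too many peers without the piece. No fluid limit is taken, so $K$ and $\lambda$ may grow at unrelated speeds.

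Section \ref{sec:related} reviews earlier work. The model and the theorems are in Section \ref{sec:model}, and three examples follow in Section \ref{sec:examples}. Section \ref{sec:outline} outlines the proofs, and Section \ref{sec:drift} establishes the drift inequality they share. Theorems \ref{thm:life} and \ref{thm:delay} are proved in Sections \ref{sec:life} and \ref{sec:delay}, respectively. Section \ref{sec:conclusion} lists what remains open, and the appendix contains two general estimates.

\section{Related Work}\label{sec:related}

The closest results on download time are for fluid models. In the model of Qiu and Srikant \cite{QS}, the usable fraction of the upload capacity is a parameter. Massouli\'e and Vojnovi\'c \cite{MV} track individual pieces and assume that each peer is given a random piece on arrival. They show that the sojourn time at the symmetric rest point of the fluid equations is asymptotically optimal as $K\to\infty$. Lin, Fan, Lui and Chiu \cite{LFLC} tighten the estimate of the excess to logarithmic order. A computation at a symmetric rest point does not show that the random system reaches that point or stays near it, and the missing piece syndrome is a failure of exactly this symmetry.

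Stability with dwelling peers is treated for one or two pieces by Leskel\"a, Robert and Simatos \cite{LRS}, and for every $K$ in \cite{ZH}. Norros, Reittu and Eirola \cite{NRE} found the instability of two-piece systems independently of \cite{HZ}.

Another line of work removes the syndrome by changing the protocol so that some useful transfers are refused \cite{OAN,BW,RPS,KMS}. For mode suppression, Reddyvari, Parag and Shakkottai \cite{RPS} bound the sojourn time independently of the arrival rate. Khan, Moharrami and Subramanian \cite{KMS} prove such a bound, a polynomial of degree six in $K$, for a variant of rarest first. These protocols need no dwelling, but they use information about the frequencies of the pieces. The protocol studied here uses no such information and never refuses a transfer.

Survival without seeds has been studied by Menasch\'e et al.\ \cite{Men} under a smooth download assumption, and measured by Kaune et al.\ \cite{Kau}. We know of no earlier proof of asymptotically optimal stationary download time, or of exponential longevity, for the process of \cite{ZH}.

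Two ideas below come from \cite{HZ,ZH}. One is to weight a peer by the number of uploads it can still be expected to make. The other is to compare groups of peers with infinite server queues.

\section{Model and Results}\label{sec:model}

The model is that of \cite{ZH} with all peers arriving empty.
\begin{itemize}
\item \emph{Types:} The type of a peer is the set $A\subseteq\{1,\dots,K\}$ of pieces it holds. There are $x_A$ peers of type $A$ and $n$ peers in all. Peers with all pieces are \emph{peer seeds}, and the others are \emph{downloaders}.
\item \emph{Arrivals:} Peers of type $\emptyset$ arrive in a Poisson process of rate $\lambda$.
\item \emph{Contacts:} Each ordered pair of peers, including a peer paired with itself, is in contact at rate $\mu/n$. Equivalently, each peer has a rate $\mu$ Poisson clock and pulls from a uniformly chosen peer at each tick. A fixed seed, which has all pieces and is not counted as a peer, contacts a uniformly chosen peer at rate $U_s$.
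\item \emph{Transfers:} When the sender has type $A$ and the receiver has type $B$, a uniformly chosen piece of $A-B$ is transferred, if there is one.
\item \emph{Departures:} A peer seed leaves at rate $\gamma\in(0,\infty]$. We write $\rho=\mu/\gamma$ for the mean number of upload attempts it makes.
\end{itemize}
The \emph{download time} $T$ of a peer is the time from its arrival until it has all pieces. Let $N=\lambda K/\mu$, the nominal population. Logarithms are natural.

We use the following case of \cite[Theorem 1]{ZH}. If $U_s>0$ and $\rho\ge1$, the process is positive recurrent and $n$ has finite stationary mean. If $\rho<1$ and $\lambda>U_s/(1-\rho)$, the process is transient.

\begin{definition}
For $0<\eta\le\frac12$, the set $\mH(\eta)$ of \emph{$\eta$-diverse} states consists of the states in which $n\le N/\eta$ and each piece is held by at least $\eta N$ peers that still lack at least $\eta K$ pieces.
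\end{definition}

\begin{theorem}[Download time]\label{thm:delay}
Let $U_s>0$ and $1<\rho<\infty$. There are constants $\eta$, $C$ and $K_0$, depending only on $U_s/\mu$ and $\rho$, such that the following hold for all $K\ge K_0$ and $\lambda\ge\mu$.

(a) In steady state,
\begin{equation}\label{eq:main}
K-\frac{U_s}{\lambda}\;\le\;\mu E[T]\;\le\;K+C\Big(\log K+\frac{\mu}{\lambda}\log^3K\Big).
\end{equation}

(b) Let $n_0\le e^N$. From any initial state with at most $n_0$ peers, the state at time $CK^3\log^3(n_0+N)/\mu$ is in $\mH(\eta)$ with probability at least $1-N^{-50}$.
\end{theorem}

\begin{theorem}[Longevity]\label{thm:life}
Let $U_s\ge0$, $0\le\rho<\infty$ and $0<\eta\le\frac12$. There are positive constants $\delta<\eta$, $c$, $C$ and $K_0$, depending only on $U_s/\mu$, $\rho$ and $\eta$, such that the following hold for all $K\ge K_0$ and $\lambda\ge\mu$. Start in any state of $\mH(\eta)$, and let $\tau$ be the exit time from $\mH(\delta)$.

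(a) $P\{\mu\tau\le e^{cN}\}\le e^{-cN}$, and $\mu E[\tau]\le e^{CN}$.

(b) If a peer arrives at a given time $t\ge K^2/\mu$, its download time satisfies
\[
\mu E\big[\min\{T,(\tau-t)^+\}\big]\le K+C\Big(\log K+\frac{\mu}{\lambda}\log^3K\Big).
\]
\end{theorem}

Before time $\tau$, every piece is held by a fraction at least $\delta^2$ of the peers. So the lower bound on $\tau$ is also a lower bound on the time to the onset of the syndrome. The upper bound concerns only the exit from $\mH(\delta)$. The constants given by the proofs are too large for numerical use.

\section{Three Examples}\label{sec:examples}

{\bf Example 1:} Fix $U_s>0$, let $K$ be large, and suppose $\lambda\ge\mu$ and $\lambda>10U_s$. If $\rho=0.9$, the network is transient. If $\rho=1.1$, the stationary mean download time is $(1+o(1))K/\mu$, however large $\lambda$ is. A fifth of one upload per peer separates divergence from asymptotic optimality.

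{\bf Example 2:} Take a network in steady state under the assumptions of Theorem \ref{thm:delay}. Its state is in $\mH(\eta)$ with probability at least $1-2N^{-50}$, as shown in Section \ref{sec:delay}. Now remove the fixed seed and all peer seeds, and let every peer from then on leave upon completion. The removal keeps the state in $\mH(\eta)$. By Theorem \ref{thm:life}, with high probability the network continues to distribute the whole file for a time exponential in $N$, although nobody in it ever keeps a complete copy.

{\bf Example 3:} The stability region is the same for all useful piece selection policies \cite{ZH}, but the download time is not. Suppose $U_s>0$, $\rho>1$, and the lowest numbered useful piece is always chosen. In steady state the types are nested, so at most half of the ordered pairs of peers can make a transfer. Hence $\lambda K\le\mu E[n]/2+U_s$. By Little's law, $\mu E[T]\ge2K-\rho-2U_s/\lambda$, about twice the value in \eqref{eq:main}.

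\section{Outline of the Proof}\label{sec:outline}

From now on $\mu=1$ and $U=U_s$, so $N=\lambda K\ge K$. Let $y_i(a)$ be the number of peers that hold piece $i$ and lack at least $a$ pieces, and let $y_i=y_i(0)$. For a set $D$ of pieces, let $z_D$ be the number of peers with no piece in $D$, and let $z_i=z_{\{i\}}=n-y_i$. A peer of type $B$ that lacks $b$ pieces, among them piece $i$, receives piece $i$ at rate
\begin{equation}\label{eq:hazard}
h_i(B)=\frac1n\Big(\frac Ub+\sum_{A\ni i}\frac{x_A}{|A-B|}\Big)\ge\frac{U+y_i}{nb}.
\end{equation}
Every peer downloads at rate at most $1+U/n$. Call a peer \emph{young} if it holds at most $K/4$ pieces.

Give each holder of piece $i$ one token for each piece it lacks. A holder spends tokens at rate at most about one. By \eqref{eq:hazard}, its contact with a nonholder lacking $b$ pieces creates about $b$ tokens with probability at least $1/b$. So a rare piece roughly replaces its tokens. When both peers are young, the probability is larger by a constant factor, because the sender has few pieces to choose from. The tokens then multiply.

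This count fails if the tokens gather in a wave of nearly finished peers, who hold the piece in large numbers and waste contacts on each other. We therefore count holders through a function whose slope falls slowly, on a logarithmic scale. Tokens in a crowded wave are discounted, while the tokens that the wave passes to young peers count in full. The result is a positive drift whenever young peers are plentiful and $z_i=O(N)$.

Conversely, if every piece is common, few peers avoid any given large set of pieces. Then most contacts are useful and the population stays of order $N$. These two implications sustain each other and give Theorem \ref{thm:life}.

For Theorem \ref{thm:delay} we must first reach $z_i=O(N)$ from an arbitrary state. Nonholders progress at a constant rate unless nearly all peers have one type. During such a stall, a piece outside that type spreads exponentially. If it is the only piece outside that type, this requires $\rho>1$. We show that stalls cost only a constant factor in time.

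In the proofs, $c$ and $C$ denote positive constants that do not depend on $K$, $\lambda$ or the state, and $K$ is assumed large in terms of all constants. If events at several peers have rates bounded above or below until a stopping time, then adding or deleting points couples them with independent Poisson clocks until that time. We use this comparison, and Chernoff bounds, without further comment. For a function $X$ of the state, $Q^+X$ and $Q^-X$ denote the upward and downward parts of its drift, as defined in the appendix.

\section{A Drift Inequality for One Piece}\label{sec:drift}

Fix $0<\beta\le1$ and $L\ge1$. A state is \emph{regular} if it has at least $\beta N$ young peers and $z_i\le LN$ for every $i$. Set
\[
f_0=\frac{\beta}{2L+2},\quad \kappa=\frac{f_0}8,\quad c_1=\frac{\kappa f_0}5,\quad \theta=\frac{c_1}{40},\quad u_1=\theta\beta N,\quad u_0=e^{-1/\theta}u_1 .
\]
Let $\phi(u)=1$ for $u\le u_0$, let $\phi(u)=1-\theta\log(u/u_0)$ for $u_0\le u\le u_1$, and let $\phi(u)=0$ for $u\ge u_1$. For integers $u\ge0$ put $\Phi(u)=\sum_{j=0}^{u-1}\phi(j)$. If $u\ge1$ and $v=\min\{u,u_1\}$, then
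\begin{equation}\label{eq:Phi}
\Phi(u)-u\phi(u)\le\theta\sum_{0\le j<v}\log\frac{v}{\max\{j,1\}}\le2\theta v .
\end{equation}
In particular, $\Phi(u)\le\min\{u,u_1\}$. Let $a_*=\lceil K/2\rceil$, and let $w_a=1$ for $a<a_*$ and $w_a=1+\kappa$ for $a\ge a_*$. Define
\[
X_i=\frac1{2K}\Big(\sum_{a=1}^{K-1}w_a\Phi(y_i(a))-z_i\Big),\qquad
X_i'=\frac1{2K}\sum_{a=0}^{K-1}w_a\Phi(y_i(a)).
\]
Both functions have jumps of size at most one. The first does not rely on peer seeds. It is credited instead with one unit for each download of piece $i$, and charged one unit for each arrival.

\begin{lemma}\label{lem:supply}
Let $M\le u_0/8$ be a fixed positive multiple of $N$.

(a) In regular states, $Q^-X_i\le N$, and $(1-\theta)Q^+X_i\ge(1+\theta)Q^-X_i$ whenever $M/4<X_i\le M$.

(b) Suppose $\rho\ge1$ and $U>0$. In regular states, $Q^-X_i'\le N$, and whenever $X_i'\le M$,
\[
(1-\theta)Q^+X_i'-(1+\theta)Q^-X_i'\ge c(1+X_i')/K .
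\]

(c) Fix $\delta>0$ with $\delta N\le M/12$. If $X_i$ or $X_i'$ exceeds $M/4$, then $y_i(\delta K)\ge\delta N$.
\end{lemma}

\begin{proof}
Drop the subscript $i$, and write $y_*=y(a_*)$ and $v=\min\{y,u_1\}$. Let $G$ and $R$ be the upward and downward drifts of $2KX$ in case (a), and of $2KX'$ in case (b), except that $R$ omits the term $\lambda$ due to arrivals in case (a).

\emph{Downward drift.} There are $y(a)-y(a+1)$ holders lacking exactly $a$ pieces. For $a\ge1$, each downloads at rate at most $1+U/n\le1+\theta$, causing a loss of $w_a\phi(y(a)-1)$. In case (b) the same bound covers $a=0$, since peer seeds leave at rate $1/\rho\le1$. Because $\phi$ is nonincreasing,
\[
\big(y(a)-y(a+1)\big)\,\phi(y(a)-1)\le\Phi(y(a))-\Phi(y(a+1)).
\]
Summing over $a$ gives $R\le(1+\theta)(\Phi(y)+\kappa\Phi(y_*))$, which implies the bounds on $Q^-$.

Now assume $X\le M$ in case (a), or $X'\le M$ in case (b). Then $a_*\Phi(y_*)\le2KM+LN<Ku_0/2$, so $y_*\le u_0$. Put $W=y\phi(y)+\kappa y_*$, and note that $W\le2v$. By \eqref{eq:Phi},
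\begin{equation}\label{eq:R}
R\le(1+\theta)(W+2\theta v).
\end{equation}

\emph{Upward drift.} When a nonholder lacking $b$ pieces receives piece $i$, the gain in either case is at least
\[
\sum_{a=0}^{b-1}w_a\phi(y(a))\ge b\phi(y)+(b-a_*)^+\big(1+\kappa-\phi(y)\big),
\]
because $\phi(y(a))=1$ for $a\ge a_*$. If the receiver is young, then $b-a_*\ge K/5$. Its gain is then at least $b\phi(y)+\kappa b/5$, and also at least $K/5$. The holders counted by $y_*$ have at most $K/2$ pieces. So for a young receiver, \eqref{eq:hazard} improves to
\[
h_i(B)\ge\frac{U+y}{nb}+\frac{y_*}{n}\Big(\frac2K-\frac1b\Big)\ge\frac{U+y}{nb}+\frac{2y_*}{3Kn}.
\]
Let $f$ be the fraction of the peers that are young nonholders. Summing over all nonholders gives
\begin{equation}\label{eq:G0}
G\ge y\phi(y)\Big(1-\frac yn\Big)+\frac{\kappa f}5(U+y)+\frac{2f}{15}y_* .
\end{equation}
Since $\phi(y)=0$ for $y\ge u_1$ and $n\ge\beta N$, we have $y^2\phi(y)/n\le\theta v$. At most $u_0$ young peers hold the piece, so $f\ge\beta N/(2(LN+y))$. If $y\le N$, then $f\ge f_0$. If $y>N$, then $fy\ge f_0N\ge f_0(U+v)$ and $\kappa y_*\le u_0\le\theta v$. In both situations, $f(U+y)\ge f_0(U+v)$ and $2fy_*/15\ge\kappa y_*-\theta v$. Thus \eqref{eq:G0} gives $G\ge W+c_1(U+v)-2\theta v$. Combining this with \eqref{eq:R},
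\begin{equation}\label{eq:net}
(1-\theta)G-(1+\theta)R\ge(1-\theta)c_1(U+v)-13\theta v\ge\frac{c_1}2(U+v).
\end{equation}
Both $X$ and $X'$ are at most $\Phi(y)\le v$. So (b) follows from \eqref{eq:net}. In case (a), $v>M/4$, which is a fixed multiple of $\lambda K$. The right side of \eqref{eq:net} therefore exceeds $2\lambda$ and covers the omitted term.

For (c), there are at most $2\delta K$ terms with $a<\delta K$, each at most $2N$. Each other term is at most $2y(\delta K)$. Hence $KM/2\le4\delta KN+2Ky(\delta K)$, and $y(\delta K)\ge\delta N$.
\end{proof}

\section{Proof of Longevity in Theorem \ref{thm:life}}\label{sec:life}

\begin{lemma}\label{lem:young}
Fix $0<\xi\le1/12$.

(a) Consider a time interval of length $\xi K$ and a group of at least $\xi N/4$ peers, chosen independently of the ticks of the contact clocks in that interval. With probability at least $1-e^{-cN}$, at least half of them download at most $3\xi K$ pieces each during the interval.

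(b) From any initial state, with probability at least $1-(1+t)e^{-cN}$, there are at least $\xi N/8$ young peers throughout $[\xi K,t]$.
\end{lemma}

\begin{proof}
Let the group have $g$ members. Their pull clocks are independent, and each ticks more than $2\xi K$ times with probability at most $e^{-cK}$. The fixed seed makes a Poisson number of contacts with mean $U\xi K$. So, with probability at least $1-e^{-cN}$, at most $g/4$ of the clocks tick that often and the fixed seed makes at most $\xi Kg/4$ contacts. In that case at most $g/4$ members receive more than $\xi K$ pieces from the fixed seed, and (a) follows.

For (b), cut time into blocks of length $\xi K/2$. With probability at least $1-e^{-cN}$, a given block has at least $\xi N/4$ arrivals. By (a), with a probability of the same form, half of them are young throughout the next block. Take a union bound over the blocks.
\end{proof}

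In a state of $\mH(\delta)$ we have $n\ge\delta N$ and $y_i/n\ge\delta^2$ for every $i$. In particular, every downloader downloads at rate at least $\delta^2$.

\begin{lemma}\label{lem:avoid}
Let $D$ be a set of $m\ge1$ pieces, let $s<u$, and put
\[
\nu=\frac N\delta e^{-\delta^2m(u-s)/K}+\frac{N}{\delta^2m}.
\]
Given the history at time $s$, the probability that the state lies in $\mH(\delta)$ throughout $[s,u)$ and $z_D(u)\ge2\nu+r$ is at most $e^{-r}$.
\end{lemma}

\begin{proof}
By \eqref{eq:hazard}, while the state is in $\mH(\delta)$, each peer counted by $z_D$ receives a piece of $D$ at rate at least $\delta^2m/K$. So $z_D$ is dominated by an $M/M/\infty$ queue with this service rate, arrival rate $\lambda$, and at most $N/\delta$ initial customers. Its length at time $u$ is the sum of a binomial and an independent Poisson variable, with total mean at most $\nu$. Apply Lemma \ref{lem:chernoff}.
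\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:life}(a)]
The constants are chosen in the following order.
\begin{itemize}
\item Put $\xi=\eta/6$, $\beta=\xi/8$ and $L=12+1/\eta$. These determine the constants of Section \ref{sec:drift}.
\item Put $M=\eta u_0/8$ and $\delta=\min\{M/(12N),\,1/L,\,\eta/2\}$.
\item Choose a constant $m_1$ so large that $\nu\le\beta N/16$ in Lemma \ref{lem:avoid} whenever $m=m_1$ and $u-s\ge K$.
\end{itemize}

Let $t_0=\xi K$. Except with probability $e^{-cN}$, there are at most $2N$ arrivals by time $t_0+K$, and Lemma \ref{lem:young}(a) applies on $[0,t_0]$ to the initial holders of every piece that lack at least $\eta K$ pieces. The state then stays in $\mH(\eta/2)$ on $[0,t_0]$, and
\[
X_i(t_0)\ge\frac{\eta Ku_0/2-LN}{2K}\ge M\qquad\text{for every }i.
\]
Let $\sigma$ be the first time $u\ge t_0$ at which one of these conditions fails:
\begin{enumerate}
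\item there are at least $\beta N$ young peers;
\item $X_i>M/4$ for every $i$;
\item if $u\ge t_0+K$, then $z_D\le\beta N/2$ for every set $D$ of $m_1$ pieces;
\item $n\le LN$.
\end{enumerate}
On $[t_0,\sigma)$ the state is regular, and it is in $\mH(\delta)$ by Lemma \ref{lem:supply}(c). We show that, for each condition, the probability that it fails at a time $\sigma\le t$ is at most $(1+t)e^{-cN}$.

For 1), this is Lemma \ref{lem:young}(b). For 2), it follows from Lemmas \ref{lem:supply}(a) and \ref{lem:drift}(a) and a union bound over $i$.

For 3), apply Lemma \ref{lem:avoid} with $s=t_0$ and $r=\beta N/8$ at the times $t_0+K$, $t_0+K+1$, and so on. It bounds $z_D$ by $\beta N/4$ at those times. Between two of them, $z_D$ increases by at most the number of arrivals, which exceeds $\beta N/4$ with probability at most $e^{-cN}$. The union bound over $D$ costs only a factor $K^{m_1}$.

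For 4), note that on $[t_0+K,\sigma)$ every peer lacking at least $m_1$ pieces downloads at rate at least $1/2$, by 1) and 3). The other downloaders download at rate at least $\delta^2$. So the number of peers present that arrived after $t_0+K$ is dominated by an initially empty $M/GI/\infty$ queue with mean service time $2K+m_1/\delta^2+\rho\le3K$. Its maximum over a unit interval is bounded by a Poisson variable of mean $4N$, and exceeds $10N$ with probability at most $e^{-2N}$. There are at most $N/\eta+2N$ other peers. This gives the bound for 4).

Thus $P\{\tau\le t\}\le C(1+t)e^{-cN}$. The first assertion follows on reducing $c$.

For the second assertion, start in any state of $\mH(\delta)$ and let $t=4K/\delta^4$. Condition on the event, of probability $e^{-\lambda t}$, that nobody arrives in $[0,t]$. The mean time that a peer spends in the system before $\tau$ is at most $K/\delta^2+\rho\le2K/\delta^2$. By Markov's inequality, the conditional mean of $n(t)1_{\{\tau>t\}}$ is at most $\delta N/2$. But $n(t)\ge\delta N$ when $\tau>t$. Hence $P\{\tau\le t\}\ge e^{-\lambda t}/2$ from every state of $\mH(\delta)$, and $E[\tau]\le2te^{\lambda t}\le e^{CN}$.
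\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:life}(b)]
Let $D_u$ be the set of pieces that the given peer lacks at time $u$, with all pieces lacking before it arrives. Let $T'=\min\{T,(\tau-t)^+\}$. While $D_u\neq\emptyset$, the peer downloads at rate at least $1-z_{D_u}/n$. It downloads at most $K$ pieces, so
\begin{equation}\label{eq:idle}
E[T']\le K+E\int_t^{t+T'}\frac{z_{D_u}(u)}{n(u)}\,du .
\end{equation}

Fix $u\ge t$ and $1\le m\le K$, and let $s_m=\lceil K\log K/(\delta^2m)\rceil$. Then $\log K\le s_m\le K^2\le u$. By Lemma \ref{lem:chernoff}, except with probability $K^{-10}$, the peer downloads at most $J=(2U+12)s_m$ pieces in $[u-s_m,u]$. The history at time $u-s_m$ therefore determines a list of at most $K^{2J}$ sets of size $m$ such that, outside this exceptional event, $D_u$ is on the list whenever $|D_u|=m$.

Apply Lemma \ref{lem:avoid} to each listed set, with $s=u-s_m$ and $r=(2J+10)\log K$. Here $\nu\le2N/(\delta^2m)$, and the given peer adds at most one to each count. Take a union bound over the list and over $m$. Except with probability $2K^{-9}$, if $u<t+T'$ then
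\[
\frac{z_{D_u}(u)}{n(u)}\le\frac{C}{|D_u|}\Big(1+\frac{\log^2K}{\lambda}\Big).
\]

For each $m$, the mean time before $\tau$ that the peer spends lacking exactly $m$ pieces is at most $\delta^{-2}$. The exceptional events contribute to \eqref{eq:idle} at most
\[
2K^{-7}+E[(T'-K^2)^+]\le2K^{-7}+E[T'^2]/K^2\le C,
\]
because $T'$ is dominated by a sum of $K$ independent exponential variables of rate $\delta^2$. Summing over $m$ gives $E[T']\le K+C(\log K+\lambda^{-1}\log^3K)$.
\end{proof}

\section{Proof of Recovery and the Download Time Bound in Theorem \ref{thm:delay}}\label{sec:delay}

Throughout this section, $U>0$, $\rho>1$ and $\beta=1/96$. By Lemma \ref{lem:young}(b), from any initial state, there are at least $\beta N$ young peers throughout $[K,N^8]$, except with probability $e^{-cN}$.

\subsection{Reducing the Number of Peers Without a Piece}

When $\lambda\le K^4$, the fixed seed alone ends stalls quickly enough. For larger $\lambda$ we use the following weak bound on the number of holders.

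\begin{lemma}\label{lem:floor}
There is a constant $c_0>0$ with the following property. If $\lambda>K^4$, then from any initial state, with probability at least $1-N^{-90}$, we have $y_i\ge c_0\lambda/K$ for all $i$ throughout $[CK^3\log^2N,\,N^8]$.
\end{lemma}

\begin{proof}
Let $Y=\frac1{2K}\sum_{A\ni i}(K-|A|+\rho)x_A$. Its jumps have size at most one, and $Y\le y_i\le2KY$. Put $\alpha=(\rho-1)/(20K)$ and $M=\alpha\beta N/(2K)$, so that $M$ is a constant times $\lambda/K$.

Suppose $n\ge\beta N$. Then $U/n\le\alpha$. A peer seed loses weight $\rho$ at rate $1/\rho$, so $2KQ^-Y\le(1+\alpha)y_i$. If also $Y\le M$, then $y_i/n\le\alpha$, and \eqref{eq:hazard} gives
\[
2KQ^+Y\ge\sum_{B\not\ni i}x_B\frac{U+y_i}{nb}(b-1+\rho)\ge(U+y_i)(1-\alpha)(1+20\alpha),
\]
where $b=K-|B|$. Therefore
\[
(1-\alpha)Q^+Y-(1+\alpha)Q^-Y\ge\frac{10\alpha(U+y_i)}{2K}\ge\frac{c(1+Y)}{K^2}.
\]
Apply Lemma \ref{lem:drift} from time $K$ onward, on the set $\{n\geq\beta N\}$. By part (b), $Y$ reaches $M/2$ within time $CK^3\log^2N$, except with probability $N^{-100}$. Since $\alpha M\ge cN^{2/5}$, part (a) shows that it then stays above $M/4$ until time $N^8$, except with probability $N^{-100}$. Take a union bound over $i$.
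\end{proof}

Let $\epsilon=(1-1/\rho)/10$. Fix a piece $i$, and suppose $z_i=z\ge N$ at some time, which we call time zero. Let $p=1$ or $p=\lceil\lambda/K^3\rceil$, the second choice being allowed only if $\lambda>K^4$. Put
\[
\ell=1+\Big\lceil\frac2\epsilon\log\frac{12z}{p}\Big\rceil,\qquad \Lambda=C_1(K+\ell^2),
\]
where the constant $C_1$ is chosen in the proof below. A \emph{stage} starts at time zero and ends at the first time $\sigma$ at which one of the following occurs:
\begin{itemize}
\item piece $i$ has been downloaded at least $\epsilon z$ times, in which case the stage \emph{succeeds};
\item at least $\epsilon z/4$ peers have arrived, or the time is $\Lambda$, in which case the stage \emph{fails};
\item $p>1$ and $y_i<c_0\lambda/K$, in which case the stage is \emph{interrupted}.
\end{itemize}
We have $z_i\le(1+\epsilon)z$ throughout the stage, and $z_i\le(1-\epsilon/2)z$ at the end of a successful one.

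\begin{lemma}\label{lem:stage}
There is a choice of $C_1$, depending only on $U$ and $\rho$, such that if $\lambda\Lambda\le\epsilon z/8$, the stage fails with probability at most $e^{-p\sqrt K}+2e^{-cN}$.
\end{lemma}

\begin{proof}
Failure through arrivals has probability at most $e^{-cN}$. It remains to bound the probability that $\sigma=\Lambda$. All times below are before $\sigma$. Thus $z_i\ge(1-\epsilon)z$, and at most $(1+\epsilon)z$ peers ever lack piece $i$.

\emph{Step 1: stalls.} Say that the system is \emph{stalled} if $x_S\ge(1-\epsilon)n$ for some type $S$ with $i\notin S$. The peers of that type form the \emph{club}. A club has at least $(1-\epsilon)^2z$ members, so any two clubs have a member in common. Hence the type of the club can only grow with time. Let $S_t$ be the type of the latest club up to time $t$, or $\emptyset$ if there has been none. Piece $j$ is \emph{absorbed} when it enters $S_t$. Piece $i$ is never absorbed. From the first stall onward, $n\le3z$.

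Take two peers of different types, at least one of which lacks piece $i$. Then one of the two lacks piece $i$ and can download from the other. So, when the system is not stalled, the peers lacking piece $i$ download at total rate at least
\[
\frac1{2n}\sum_{B\not\ni i}x_B(n-x_B)\ge\frac{\epsilon z}3 .
\]
They make at most $2Kz$ downloads in all. Therefore, except with probability $e^{-cN}$, the total unstalled time is at most $12K/\epsilon$.

Call $[k,k+1)$ \emph{slot} $k$, for integers $k\ge0$. The slot is \emph{disturbed} if, for some integer $l$ with $1\le l\le\ell$, the unstalled time in $[k,k+l)$ exceeds $\epsilon l/8$. Cover the disturbed slots greedily, from left to right, by disjoint intervals of this kind. This shows that, outside the exceptional event above, at most $96K/\epsilon^2$ slots are disturbed.

\emph{Step 2: selecting a piece.} For an unabsorbed piece $j$, let $P_j$ be the number of peers whose type $A$ satisfies $j\in A\subseteq S_t\cup\{j\}$. Growth of $S_t$ cannot decrease $P_j$ while $j$ is unabsorbed. Each counted peer leaves the count at rate at most $2$. During a stall, two stronger bounds hold.
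\begin{itemize}
\item $P_j$ increases at rate at least $(1-\epsilon)P_j$, because a counted peer can give a club member only piece $j$.
\item Each counted peer leaves the count at rate at most $1-4\epsilon$. For a downloader the rate is at most $\epsilon+U/n$, and for a peer seed it is $1/\rho$.
\end{itemize}

In each slot we \emph{select} at most one piece $j$, at a moment when $P_j\ge p$.

If $p=1$, select the first eligible piece that the fixed seed gives to a club member during a stall in the slot. If the club lacks fewer than $2\ell$ pieces, all of them are eligible. Otherwise the eligible ones are those not selected in the preceding $\ell$ slots. Until a selection is made, one occurs at rate at least $U/3$ during stalls.

If $p>1$, select piece $i$ at the first moment in the slot at which $P_i\ge p$. During stalls, club members receive piece $i$ at total rate at least $(1-\epsilon)y_i/K\ge c_0Kp/3$. While $P_i<p$, it decreases at rate at most $2p$.

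It follows that, given the history at time $k$, the probability that slot $k$ contains half a unit of stalled time and no selection is at most $q_1$. Here $q_1=e^{-U/6}$ if $p=1$, and $q_1=2e^{-p}$ otherwise.

Suppose piece $j$ is absorbed at time $t_j$. A slot $k$ that selects $j$ and has $t_j\le k+\ell$ must satisfy $t_j-\ell\le k\le t_j$. There are at most $\ell+1$ such slots. By the eligibility rule there is at most one, except for a fixed set of fewer than $2\ell$ pieces. So at most $K+4\ell^2$ slots $k$ select a piece that is absorbed by time $k+\ell$.

\emph{Step 3: growth of the selected piece.} Call slot $k$ \emph{idle} if $\sigma>k+\ell$, the slot is not disturbed, and no piece selected in it is absorbed by time $k+\ell$. This event is determined by time $k+\ell$. We claim that, for a constant $c_2>0$,
\begin{equation}\label{eq:slot}
P\{\text{slot $k$ is idle}\mid\text{history at time }k\}\le e^{-c_2p}.
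\end{equation}

Suppose $j$ is selected at time $k'$. Let $s(k')=\epsilon/2$, and let $s$ evolve by $\dot s=-\epsilon s$ during stalls and $\dot s=3s$ otherwise. Stop when $s$ reaches $\epsilon$, when $j$ is absorbed, or at time $\min\{\sigma,k+\ell\}$. Then $V=e^{-sP_j}$ is a supermartingale, if at absorption $P_j$ is computed with the previous value of $S_t$. Indeed, the drift of $V$ during a stall is at most
\[
sP_jV\big[-(1-\epsilon)(1-s/2)+(1-4\epsilon)(1+s)+\epsilon\big]\le0,
\]
and at other times it is at most $sP_jV[2(1+s)-3]\le0$.

If the slot is idle, the unstalled time in $[k',t]$ is at most $\epsilon(t-k'+2)/8$ for all $t\le k+\ell$. Hence
\[
s(t)\le\frac\epsilon2\,e^{\epsilon-\epsilon(t-k')/2}<\epsilon ,
\]
and the process is not stopped before $k+\ell$. At that time $P_j\le3z$, so the choice of $\ell$ gives $sP_j\le\epsilon p/4$. Since $V(k')\le e^{-\epsilon p/2}$, the conditional probability that the slot is idle is at most $q_2=e^{-\epsilon p/4}$.

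An idle slot contains at least half a unit of stalled time. So the probability in \eqref{eq:slot} is at most $q_1+(1-q_1)q_2$. This is a constant less than one if $p=1$, and is at most $e^{-\epsilon p/8}$ otherwise. The claim is proved.

\emph{Step 4: counting.} Let $H=(96/\epsilon^2+1)K+4\ell^2$ and $J=\lceil C_2H/\ell\rceil$, where $C_2$ is a large constant. Choose $C_1$ so that $(J+1)\ell<\Lambda$. Suppose $\sigma=\Lambda$ and the exceptional event of Step 1 does not occur. Then all but $H$ of the first $J\ell$ slots are idle. So some residue class modulo $\ell$ has at most $J/C_2$ nonidle slots among its first $J$. Within one class, \eqref{eq:slot} can be applied successively. For $C_2$ large in terms of $c_2$, the probability of this outcome is therefore at most
\[
\ell\sum_{r\le J/C_2}\binom Jr e^{-c_2p(J-r)}\le\ell e^{-c_2pJ/2}\le\ell e^{-2p(K/\ell+\ell)}\le e^{-p\sqrt K}. \qedhere
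\]
\end{proof}

\subsection{Recovery of Diversity}

\begin{proof}[Proof of Theorem \ref{thm:delay}(b)]
Take $p=1$ if $\lambda\le K^4$, and $p=\lceil\lambda/K^3\rceil$ otherwise. In both cases $p\sqrt K\ge N^{1/10}$ and $z/p\le K^5z/N$. Hence $\lambda\Lambda\le CN(1+\log^2(z/N))$. So there is a constant $L_0\ge1$ such that Lemma \ref{lem:stage} applies whenever $z\ge L_0N$, with failure probability at most $3\exp(-N^{1/10})$.

Write $g=\log(n_0+N)$, so that $g\le2N$. The times below are at most $CK^3g^3\le N^7$. Each of the following assertions holds except with probability $N^{-60}$.

First, there are at most $N^{10}$ arrivals by time $N^8$, and at least $\beta N$ young peers throughout $[K,N^8]$. If $p>1$, the conclusion of Lemma \ref{lem:floor} holds from a time $t_1=CK^3\log^2N$ onward.

Second, from time $t_1$ and for each piece $i$, start a stage whenever $z_i\ge L_0N$ and no stage for $i$ is in progress. No stage begun by time $N^7$ is interrupted, by the first assertion. As long as stages succeed, the initial run of consecutive stages has at most $Cg$ members, and each later stage is started by an arrival. By a union bound, all stages begun by time $N^7$ succeed. The initial run lasts at most $Cg(K+g^2)$, and afterwards $z_i\le2L_0N$. So the state is regular, with $L=2L_0$, throughout $[t_2,N^7]$, where $t_2=t_1+CKg^3$.

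Third, apply Lemmas \ref{lem:supply}(b) and \ref{lem:drift} with $M=u_0/8$. Every $X_i'$ reaches $M/2$ by time $t_3=t_2+CK\log^2N$, and then stays above $M/4$ until time $N^7$. By Lemma \ref{lem:supply}(c), $y_i(\delta K)\ge\delta N$ for all $i$ throughout $[t_3,N^7]$, where $\delta=M/(12N)$.

Finally, on that interval $y_i/n\ge\delta/(\delta+L)$ for every $i$. Put $\delta'=\min\{\delta/(\delta+L),1/\rho\}$. The remaining stay of each peer is dominated by a sum of $K+1$ independent exponential variables of rate $\delta'$. So the peers present at $t_3$, who number at most $n_0+N^{10}$, have all left by time $t_3+CKg$. At any given later time up to $N^7$, the number of other peers is dominated by a Poisson variable of mean $2N/\delta'$, and so is at most $5N/\delta'$.

The assertion follows with $\eta=\min\{\delta,\delta'/5\}$.
\end{proof}

\subsection{The Stationary Download Time}

Let $n_d$ be the number of downloaders. A crude moment bound controls the contribution of the rare periods without diversity.

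\begin{lemma}\label{lem:moment}
In steady state, $E[n_d^2]\le N^{10}$.
\end{lemma}

\begin{proof}
Use stages with $p=1$, which are never interrupted. For $z\ge N^2$ we have $\lambda\Lambda\le CN\log^2z\le\epsilon z/8$, so Lemma \ref{lem:stage} applies. As $K$ is large, the mean of $z_i^3$ at the end of the stage is at most $(1-\epsilon)z^3$. The integral of $z_i^2$ over the stage is at most $2z^2\Lambda\le2z^3$.

Start the system empty. Whenever $z_i$ reaches $\lceil N^2\rceil$ and no stage is in progress, run stages until one ends with $z_i<N^2$. The mean integral of $z_i^2$ over such a run is at most $CN^6$. Each run is started by an arrival, so
\[
\frac1tE\int_0^tz_i^2\,du\le N^4+C\lambda N^6\le CN^7 .
\]
By positive recurrence and Fatou's lemma, the stationary mean of $z_i^2$ obeys the same bound. The lemma follows because $n_d\le\sum_iz_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}(a)]
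By Little's law, $E[n_d]=\lambda E[T]$. In steady state, pieces are downloaded at mean rate $\lambda K$, and the rate never exceeds $n_d+U$. This gives the lower bound.

By Lemma \ref{lem:moment}, $E[n]=E[n_d]+\lambda\rho\le2N^5$, so $P\{n>e^N\}\le N^{-50}$. Apply part (b), with $n_0=e^N$, to the stationary process. It shows that the stationary probability of $\mH(\eta)$ is at least $1-2N^{-50}$.

Take $\delta$ and $\tau$ from Theorem \ref{thm:life} for this $\eta$, and set $\tau=0$ if the initial state is not in $\mH(\eta)$. Let $t=K^4$. Then $P\{\tau\le t\}\le3N^{-50}$. By stationarity and the Cauchy--Schwarz inequality,
\[
tE[n_d]\le E\int_0^{\min\{t,\tau\}}n_d\,du+t\big(E[n_d^2]\,P\{\tau\le t\}\big)^{1/2}.
\]
The last term is at most $t$, by Lemma \ref{lem:moment}. Each peer that is present at time zero, or arrives before time $K^2$, contributes at most $K/\delta^2$ to the mean of the integral. Let $\Delta=C(\log K+\lambda^{-1}\log^3K)$. By Theorem \ref{thm:life}(b) and the Mecke formula for the Poisson arrival process, the later arrivals contribute at most $\lambda t(K+\Delta)$ in total. Therefore
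\[
\lambda E[T]\le\lambda(K+\Delta)+\frac{(N/\eta+\lambda K^2)K}{\delta^2K^4}+1\le\lambda(K+\Delta+2),
\]
which is the upper bound in \eqref{eq:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For large files, empty arrivals and $\lambda\ge\mu$, random contacts and random useful pieces are enough to use almost all of the upload capacity of a network. Once diversity is present, it sustains itself for a time exponential in the population, even without seeds. If there is a fixed seed and peers dwell for slightly more than one upload, diversity is also recovered after it is lost, and the stationary download time is asymptotically optimal.

Several questions remain open. The borderline $\rho=1$ is positive recurrent by \cite{ZH} and is covered by Theorem \ref{thm:life}, but not by Theorem \ref{thm:delay}, because Lemmas \ref{lem:floor} and \ref{lem:stage} use the strict inequality. The term $\log K$ in \eqref{eq:main} has the order suggested by the fluid model, but no matching lower bound is proved here. The proofs use uniform piece selection through \eqref{eq:hazard}, and so they do not cover rarest first. It would also be useful to find the smallest $K$ for which the network is long lived.

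\section{Appendix}

\begin{lemma}\label{lem:chernoff}
If $Z$ is a sum of independent Bernoulli and Poisson variables and $E[Z]\le\nu$, then $P\{Z\ge2\nu+r\}\le e^{-r}$.
\end{lemma}

\begin{proof}
We have $E[e^Z]\le e^{(e-1)\nu}$. Apply Markov's inequality.
\end{proof}

For a Markov process with generator $Q=(q(\mathbf x,\mathbf x'))$ and a function $X$ of its state, define
\[
Q^\pm X(\mathbf x)=\sum_{\mathbf x'\ne\mathbf x}q(\mathbf x,\mathbf x')\big(X(\mathbf x')-X(\mathbf x)\big)^\pm ,
\]
where the superscripts on the right denote positive and negative parts.

\begin{lemma}\label{lem:drift}
Suppose $X$ has jumps of size at most one. Let $0<\alpha\le1$ and $M\ge2$, and let $\sigma$ be the exit time from a set $\mathcal R$ of states. Write $\Gamma=(1-\alpha)Q^+X-(1+\alpha)Q^-X$.

(a) Suppose that on $\mathcal R$ we have $\Gamma\ge0$ whenever $M/4<X\le M$, and $Q^-X\le R$ whenever $X\le M+1$. If initially $X\ge M/2$, the probability that $X\le M/4$ at some time up to $\min\{t,\sigma\}$ is at most $(1+6Rt)e^{-\alpha M/4}$.

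(b) Suppose $X\ge0$, and that on $\mathcal R$ we have $\Gamma\ge r(1+X)$ whenever $X\le M$, where $r>0$. For each integer $k\ge1$, the probability that by time $4k\log M/(\alpha r)$ the process has neither reached $\{X\ge M/2\}$ nor left $\mathcal R$ is at most $2^{-k}$.
\end{lemma}

\begin{proof}
(a) Let $V=\exp(-\alpha\min\{X,M\})$. For $0\le u\le1$ we have $e^{-\alpha u}-1\le-\alpha u(1-\alpha)$ and $e^{\alpha u}-1\le\alpha u(1+\alpha)$. So, on $\mathcal R$, $QV\le-\alpha V\Gamma\le0$ when $M/4<X\le M-1$. Also $QV\le6Re^{-\alpha M}$ when $M-1<X<M+1$, and $QV=0$ when $X\ge M+1$. By Dynkin's formula, the probability in question, multiplied by $e^{-\alpha M/4}$, is at most $e^{-\alpha M/2}+6Rte^{-\alpha M}$.

(b) Let $V=\log(X+2/\alpha)$. The inequalities $\log(1+u)\ge u(1-u)$ and $\log(1-u)\ge-u(1+u)$, valid for $0\le u\le\frac12$, give $QV\ge\Gamma/(X+2/\alpha)\ge\alpha r/2$ on $\mathcal R\cap\{X\le M\}$. Up to the stopping time in question, $V$ can increase by at most $\log M$. So that time has mean at most $2\log M/(\alpha r)$ from every state. Apply Markov's inequality on $k$ successive intervals.
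\end{proof}

\end{document}
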